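# The Treewidth of Random Constraint Satisfaction Problems and Bayesian Networks Across the Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of tree-decomposition algorithms for constraint satisfaction and Bayesian network inference is governed by treewidth. For random instances with $n$ variables and $m$ constraints of order $d$, Gao placed the transition to linear treewidth between two densities whose ratio grows with $d$. We show that the transition occurs at $m/n=1/(d(d-1))$, and we determine the order of the treewidth, with absolute constants, for every $m$ and every $d=o(n)$. Inside the critical window we obtain the limit distribution of the treewidth. Far above the window we obtain its exact asymptotic value. For large $d$ we also find the second-order term, which is the ground state energy of an explicit spin glass.

## 1 INTRODUCTION

Constraint satisfaction problems (CSPs) and Bayesian network inference can both be solved by dynamic programming over a tree decomposition, at a cost exponential in its width. The treewidth of a random instance therefore tells us at which densities this approach is useful.

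Gao [1] studied this question for the graph formed by $m$ random cliques of size $d$ on $n$ vertices. Extending an argument of Kloks [2], he proved for fixed $d$ that the treewidth is bounded if $m/n<1/(d(d-1))$, and linear if
$$\frac mn>\frac{\ln 2}{d\ln 3-\ln(1+2^d)}.$$
For $d=3$ the two densities are about $0.167$ and $0.631$.

Later work has concentrated on $d=2$. Gao [3] lowered the upper density to $1.073$, and also gave a sufficient condition for linear treewidth in random intersection graphs. Lee, Lee and Oum [4] proved that the threshold is $1/2$. Perarnau and Serra [5] showed that the treewidth stays bounded in the critical window. Do, Erde and Kang [6] obtained the order $\varepsilon^3n$ at average degree $1+\varepsilon$, when $\varepsilon\to0$ and $\varepsilon^3n\to\infty$. For $d\ge3$, the density $1/(d(d-1))$ is the threshold for the giant component [7] and hence the natural candidate, but we know of no corresponding treewidth results.

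In this paper we treat all densities and all orders together. We prove that the treewidth has order
$$d+\Big(1-\frac{n}{d(d-1)m}\Big)_+^3\; n\big(1-e^{-dm/2n}\big)^2,$$
with constants that do not depend on $d$. This closes the gap in [1]. We then sharpen the estimate at both ends. Just above the threshold, we express the treewidth up to a factor $1+o(1)$ through a random cubic graph, and derive explicit constants. Far above the threshold, we find the leading term exactly and, for large $d$, the next term.

Our proofs build on several earlier ideas. We explore components as in [8, 9]. The weighted counting of kernels comes from [10], and was used in [11] to compute probabilities of minor-closed properties in the critical window for $d=2$. Hypergraph kernels of bounded excess are described in [12, 13]; we need a comparison that is uniform in both the excess and $d$. The use of a cubic minor to bound treewidth appears in [6], and our partitions of the constraints follow the treatment of line graphs in [14]. The connection between extremal cuts and spin glasses was proved by Dembo, Montanari and Sen [15] and extended by Sen [16].

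Section 2 recalls the problems and the facts about treewidth that we use. Section 3 introduces the random models. Section 4 states and proves the main results, and Section 5 applies them to Bayesian networks. Section 6 discusses what is left undetermined.

## 2 CSPS, BAYESIAN NETWORKS AND TREEWIDTH

### 2.1 THE PROBLEMS AND THEIR RANDOM MODELS

Each constraint of a CSP of order $d$ restricts a set of $d$ variables, called its *scope*. The *primal graph* joins two variables when they share a scope. In a random CSP, the scopes are $m$ distinct $d$-sets chosen uniformly.

A random *two-layer Bayesian network* has $n$ upper and $m$ lower nodes. Each lower node independently chooses a uniform $d$-set of upper nodes as its parents. The *moral graph* makes a clique of each node together with its parents.

### 2.2 TREEWIDTH

**Definition 2.1** *A tree decomposition of a graph assigns a set of vertices, called a bag, to each node of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The treewidth $\operatorname{tw}$ is the least possible size of the largest bag, minus one.*

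Treewidth does not increase under taking minors. Deleting a vertex or contracting an edge lowers it by at most one. Gluing two graphs along a clique gives the larger of their treewidths. Loops, parallel edges and subdivisions do not affect $\max(\operatorname{tw},2)$. We also need two known results.

**Lemma 2.1** [2] *If a graph on $N\ge k+4$ vertices has treewidth at most $k$, its vertices have a partition $(S,A,B)$ with $|S|=k+1$, with $|A|,|B|\ge(N-k-1)/3$, and with no edge between $A$ and $B$.*

**Lemma 2.2** [17, 18, 19] *The $N$ vertices of a simple graph of maximum degree at most three can be ordered so that at most $(1/6+o(1))N$ edges leave each initial segment.*

The bound in Lemma 2.2 is proved for pathwidth in [17]. For these graphs, cutwidth equals search number [18], which is at most the pathwidth plus two [19].

## 3 GRAPHS OF RANDOM CLIQUES AND THEIR LIMIT OBJECTS

Throughout, $2\le d=d(n)=o(n)$ and $m=m(n)\ge1$. "Whp" means with probability tending to one, and $O_p,o_p$ denote bounds in probability. Put
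$$\lambda=\frac{dm}{n},\qquad \mu=(d-1)\lambda=1+\varepsilon,\qquad s=\frac n{(d-1)^2},$$
$$\Phi=n(1-e^{-\lambda/2})^2,\qquad \Psi=(1-1/\mu)_+^3\,\Phi .$$
We have $\lambda^2n=\mu^2s$ and
$$\tfrac17\min(\lambda^2,1)\,n\le\Phi\le\min(\lambda^2,1)\,n. \tag{1}$$
In particular, $\Psi$ is within absolute constant factors of $\varepsilon^3s$ when $0<\varepsilon\le1$.

**Definition 3.1** *The graph of random cliques $G=G_C^d(n,m)$ of* [1] *is the primal graph of $m$ distinct uniformly random scopes. The graph $G'$ uses $m$ independent uniform $d$-sets instead. In $G^*$, each scope has $d$ slots, and the $dm$ slots receive independent uniformly random variables.*

Let $Q$ be the number of pairs of slots that hold the same variable, and let $w^*=\max(\operatorname{tw}G^*,d-1)$.

**Lemma 3.1**

1. *There is a coupling with $G^*\subseteq G'\subseteq G$ and $\operatorname{tw}G'\le w^*+Y$, where $Y\le Q$ and $EY\le\mu/2$.*
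2. *If $\lambda=O(1)$, then $G$ is distributed as $G'$ conditioned on an event of probability bounded away from zero. If $\mu=O(1)$, the same relation holds between $G'$ and $G^*$.*
3. *We have $w^*\le d-1+Q$, $\operatorname{Var}Q\le EQ\le\lambda^2n/2$, and $\operatorname{Var}w^*\le\lambda^2n$.*

*Proof:* Resample the $Y$ slots that repeat a variable within their scope until each scope has $d$ distinct variables. This gives $G'$, and the new variables can be put in every bag. Resampling repeated scopes then gives $G$. This proves part 1.

Since $\binom nd\ge(n/d)^2=m^2/\lambda^2$, the scopes of $G'$ are distinct with probability at least $e^{-\lambda^2}$ when $\lambda=O(1)$ and $n$ is large. Also $\Pr\{Y=0\}=\prod_{i<d}(1-i/n)^m\ge e^{-\mu}$. This proves part 2.

Deleting the variables that occur more than once leaves disjoint cliques, so $w^*\le d-1+Q$. The indicators counted by $Q$ are pairwise independent. Finally, resampling one slot changes $w^*$ by at most one. It has no effect unless the old or the new variable occurs in another slot, which has probability at most $2\lambda$. The Efron–Stein inequality gives $\operatorname{Var}w^*\le dm\lambda=\lambda^2n$. ∎

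Three further objects appear in our results.

**Definition 3.2** *A typed multigraph $K$ has each vertex marked as a variable or a scope. The vertices of the graph $\Gamma(K)$ are the half-edges and the variables of $K$. The two halves of each edge are adjacent, each variable is adjacent to its half-edges, and the half-edges at each scope form a clique.*

*For even $N$, let $L_N$ be the cubic multigraph given by a uniform pairing of $3N$ half-edges, with each vertex independently a scope with probability $(d-2)/(d-1)$. Put $t_d(N)=E\operatorname{tw}\Gamma(L_N)$.*

Up to subdivision, $\Gamma(L_N)$ is a random cubic graph in which each scope has been replaced by a triangle.

**Definition 3.3** [8] *Let $B$ be standard Brownian motion. Let $\rho_x(y)$ be the height of $B(y)+xy-y^2/2$ above its running minimum, and place Poisson marks with intensity $\rho_x(y)\,dy$. Let $R_x$ be the sum, over the excursions of $\rho_x$, of $(\text{number of marks}-1)_+$.*

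**Definition 3.4** *Let $H_m$ be the centered Gaussian process on $\{\pm1\}^m$ with $E H_m(\sigma)H_m(\sigma')=m\,\xi_\lambda(\sigma\cdot\sigma'/m)$, where*
$$\xi_\lambda(q)=4e^{-3\lambda/4}\big(\cosh(\lambda q/4)-1\big).$$
*For fixed $\lambda>0$, put $\mathsf P(\lambda)=\lim_m m^{-1}E\max_\sigma H_m(\sigma)$.*

This is a mixed even $p$-spin model. The limit exists, is positive, and is given by the zero-temperature Parisi formula [20].

## 4 TREEWIDTH OF RANDOM CSPS

Let $w$ be the treewidth of $G_C^d(n,m)$. The following three theorems also hold for $G'$, with the same proofs.

**Theorem 4.1** *There are absolute constants $c,C>0$ with the following properties.*

1. *If $\Psi=O(1)$, then $w=d+O_p(1)$.*
2. *If $\Psi\to\infty$, then whp $c(d+\Psi)\le w\le d+C\Psi$.*

*In particular, let $d$ be fixed and $m/n\to\alpha$. Then $w=o_p(n)$ if $\alpha\le\frac1{d(d-1)}$, and whp $w=\Theta(n)$ if $\alpha>\frac1{d(d-1)}$.*

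**Theorem 4.2**

1. *Let $\varepsilon\to0$ and $\varepsilon^3s\to\infty$, and put $N=2\lceil\frac23\varepsilon^3s\rceil$. Then $w=\max\{d-1,\ t_d(N)+o_p(N)\}$, and*
$$\Big(\frac1{10}-o(1)\Big)\frac{\varepsilon^3n}{(d-1)^2}\le t_d(N)\le\Big(\frac29+o(1)\Big)\frac{\varepsilon^3n}{(d-1)^2}.$$
2. *Let $d$ be fixed and $\varepsilon s^{1/3}\to x\in\mathbb R$. Then $\max(w,2)$ converges in distribution to $\max\{2,\ d-1,\ \operatorname{tw}\Gamma(L_{2R_x})\}$, where the graphs $L_N$ are independent of $R_x$.*

**Theorem 4.3**

1. *If $\mu\to\infty$, then $w=(1+o_p(1))\max\{d,\ n(1-e^{-\lambda/2})^2\}$.*
2. *If $\lambda\to\lambda_0\in(0,\infty)$, $d\to\infty$ and $d=o(n^{2/3})$, then*
$$w=n(1-e^{-\lambda/2})^2-\big(\mathsf P(\lambda_0)+o_p(1)\big)\sqrt{nm}.$$

We prove Theorems 4.2 and 4.3 first and deduce Theorem 4.1 from them. We work in $G^*$ unless stated otherwise, and we pass to subsequences freely.

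### 4.1 THE KERNEL

The *incidence multigraph* has a node for each variable and each scope, and an edge for each slot. Its *excess* $r$ is the sum of $(\text{edges}-\text{nodes})_+$ over its components. Its *core* $F$ is the 2-core of the union of the components of positive excess. Let $b$ be the number of scopes in $F$.

Suppressing the nodes of degree two in $F$ gives a typed multigraph $K$, the *kernel*. It has at most $2r$ vertices and $k=3r-j$ edges, where $j=\sum_v(\deg v-3)$. Let $j_0$ count the edges of $K$ whose paths in $F$ have no interior scope.

Replace each vertex of $K$ of degree $D>3$ by a tree of $D-2$ cubic vertices of the same type. We fix one such choice for each isomorphism class and call the result $K^+$. It is cubic, with $2r$ vertices and $j$ new edges.

**Lemma 4.1** *$\max(w^*,2)=\max\{2,d-1,\operatorname{tw}\Gamma(K^+)+O(j+j_0)\}$, with an absolute implied constant.*

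*Proof:* Components without positive excess have treewidth at most $\max(2,d-1)$. The rest of $G^*$ arises from the primal graph of $F$ by gluing on cliques of size at most $d$. After $O(j_0)$ edge contractions, $\Gamma(K)$ agrees with that primal graph up to subdivisions, loops and parallel edges.

The vertices of $K$ of degree above three have total degree at most $4j$. Hence $\Gamma(K)$ and $\Gamma(K^+)$ agree after deleting $O(j)$ vertices from each. ∎

Write $(z)_i$ for the falling factorial. For a possible core or kernel $F$, define
$$\omega(F)=\frac1{|\operatorname{Aut}F|}\prod_{\text{scopes }v}(d-2)_{\deg v-2},$$
where automorphisms preserve types and act on half-edges. For typed cubic $L$ on $2r$ vertices, $\Pr\{L_{2r}\cong L\}$ is proportional to $\omega(L)$, and
$$\sum_L\omega(L)=(d-1)^{2r}\frac{(6r-1)!!}{(2r)!\,6^{2r}}\le(d-1)^{2r}(Cr)^r. \tag{2}$$

**Lemma 4.2** *Suppose $b>5r>0$. For every typed cubic $L$ and every $i\ge 0$,*
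$$\Pr\{K^+\cong L,\ j=i\mid r,b\}\le\Big(1-\frac{5r}b\Big)^{-3r}\binom{3r}i\Big(\frac{3r}b\Big)^i\Pr\{L_{2r}\cong L\}. \tag{3}$$
*Moreover, $E\{j_0\mid r,b\}\le9r^2/(b-5r)$.*

*Proof:* The slots of core scopes that are not in $F$ hold distinct variables outside $F$. The core scopes therefore cover a set $V_0$ of exactly $(d-1)b-r$ variables. The number of ways to choose and fill these scopes so as to realize a given $F$ is
$$(m)_b\,(n)_{|V_0|}\,(d(d-1))^b\,\omega(F).$$

The other scopes leave the core equal to $F$ precisely when their incidence graph satisfies two conditions. Every component meeting $V_0$ must be a tree that meets it once, and every other component must have at most one cycle. The number of such completions depends only on $r$ and $b$. Thus, given $r$ and $b$, the probability of $F$ is proportional to $\omega(F)$.

To recover $F$ from $K$, we specify the number of interior scopes on each edge. An edge with variables at both ends needs at least one. Let $z\le5r$ count these edges together with the scopes of $K$. By orbit counting, the probability of $K$ is proportional to $\omega(K)\nu(K)$, where
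$$\nu(K)=\binom{b-z+k-1}{k-1}.$$
Given $K$, the remaining $b-z$ scopes form a uniform weak composition into $k$ parts. A given part is zero with probability at most $3r/(b-5r)$, which proves the bound on $j_0$.

Put $\nu_0=\binom{b+3r-1}{3r-1}$. Then $\nu(K)\le\nu_0(3r/b)^j$ for every $K$, while $\nu(K)\ge\nu_0(1-5r/b)^{3r}$ for cubic $K$. Bounding the normalizing sum below by its cubic terms reduces (3) to
$$\sum_{K:\ K^+\cong L,\ j(K)=i}\omega(K)\le\binom{3r}i\omega(L). \tag{4}$$

Each $K$ in this sum is $L/J$ for a set $J$ of $i$ edges. The stabilizer of $J$ in $\operatorname{Aut}L$ embeds in $\operatorname{Aut}K$, because an automorphism of a tree that fixes all its leaves is trivial. Since $(d-2)_{D-2}\le(d-2)^{D-2}$, we get $\omega(K)\le\omega(L)\,|\text{orbit of }J|$. Nonisomorphic kernels give disjoint orbits, and (4) follows. ∎

**Lemma 4.3**

1. *If $\mu<1$, then $\Pr\{r>0\}\le C/(s(1-\mu)^3)$ for an absolute constant $C$.*
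2. *If $\mu\le2$, $s\to\infty$ and $r=o_p(s)$, then for every fixed $\ell$, whp $r=0$ or $b>\ell r$.*

*Proof:* Let $F$ be a possible core with $a$ variables, $b$ scopes and excess $r$. The expected number of its copies in the incidence multigraph is at most
$$\frac{n^am^b\prod_{\text{scopes }v}(d)_{\deg v}}{n^{a+b+r}\,|\operatorname{Aut}F|}=\mu^bn^{-r}\omega(F).$$

Positive excess forces a copy of some $F$ of excess one. There are $O((b+1)^2)$ of these with $b$ scopes, each with $\omega(F)\le(d-1)^2$. Summing over $b$ proves part 1.

By (2) and (4), the kernels of excess $r$ have total weight at most $(d-1)^{2r}(8Cr)^r$. Each has at most $2^{(\ell+3)r}$ subdivisions with $b\le\ell r$. The expected number of copies with these parameters is therefore at most $(C_\ell r/s)^r$. The sum over $1\le r\le s/(2C_\ell)$ is $O(1/s)$, which proves part 2. ∎

### 4.2 THE EXCESS

**Lemma 4.4** *Under the hypotheses of Theorem 4.2(1), $r=(\frac23+o_p(1))\varepsilon^3s$. Under those of Theorem 4.2(2), $r$ converges in distribution to $R_x$, which is finite.*

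*Proof:* We visit one variable per step. Initially all scopes are asleep. If there is an active slot, we use one and visit its variable. Otherwise we visit any new variable. We then reveal and use all other slots holding the visited variable. A sleeping scope containing such a slot wakes, and its unused slots become active. After $t$ steps, the unused slots are independent and uniform on the $n-t$ unvisited variables.

Let $A_t$ count the active slots and $U_t$ the sleeping scopes, and put $D_t=(A_t-1)_+$. At step $t$, let $W_t$ scopes wake, let $W_t+I_t$ of their slots be hit, and let $J_t$ active slots other than the chosen one be hit. With $p=1/(n-t)$, conditionally on the past,
$$W_{t+1}\sim\operatorname{Bin}(U_t,1-(1-p)^d),\qquad J_{t+1}\sim\operatorname{Bin}(D_t,p).$$
For each component, edges minus nodes equals $\sum(I_t+J_t)-1$, summed over its steps. Define
$$Z'_t=\sum_{i\le t}\big((d-1)W_i-1\big),\qquad Z_t=Z'_t-\sum_{i\le t}(I_i+J_i).$$
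Then $D_t=Z_t-\min_{i\le t}Z_i$, and components end exactly at the strict new minima of $Z$.

Put $h=\varepsilon$ and $x=1$ in the first case, and $h=s^{-1/3}$ in the second. In both cases $h\to0$, $\varepsilon/h\to x$, $h^3s\ge1$, $m=\Theta(s)$ and $d/n=o(h)$. Let $\tau=hn/(d-1)$. The estimates below are uniform for $t/\tau$ in a bounded interval.

We have $E(m-U_t)=O(hs)$, so $U_t=m(1-O_p(h))$. The conditional mean and variance of $W_{t+1}$ are thus $(1+o_p(1))/(d-1)$. Since $hs\to\infty$, Doob's inequality gives $m-U_t=t/(d-1)+o_p(hs)$. Consequently,
$$(d-1)E\{W_{t+1}\mid\text{past}\}=\frac{d(d-1)U_t}{n-t}+o(h)=1+\varepsilon-\frac{(d-1)t}n+o_p(h). \tag{5}$$

Hence $Z'_{y\tau}/(h\tau)$ has compensator $xy-y^2/2+o_p(1)$. Its martingale part has predictable quadratic variation $(1+o_p(1))y/(h^3s)$. In the first case it converges uniformly to $y-y^2/2$. In the second case the increments of $Z'$ have bounded fourth moments, and the martingale central limit theorem gives the limit $B(y)+xy-y^2/2$.

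Next, $E I_{t+1}\le m\binom d2p^2=O(1/n)$. As $\tau=o(n)$, whp all the $I_t$ in our range vanish. Also $D_t\le\max_{i\le t}(Z'_t-Z'_i)=O_p(h\tau)$, so
$$\sum J_t=O_p(h\tau^2/n)=O_p(h^3s)=o_p(h\tau).$$
Thus $Z$ has the same scaling limit as $Z'$. The compensator of $\sum_{t\le y\tau}J_t$, divided by $h^3s$, converges jointly to the integral over $[0,y]$ of the reflected limit.

Fix $T\ge\max(3,x+2)$, and stop at the first completion of a component after time $T\tau$. This happens at a time $O_p(\tau)$, because the limit process tends to $-\infty$. The unexplored part is again a slot model. By (5), its value of $\mu$ is whp at most $1-(T-x-1)h$. By Lemma 4.3, it has positive excess with probability at most
$$O\big((T-x-1)^{-3}(h^3s)^{-1}\big)+o(1). \tag{6}$$

In the first case (6) tends to zero, and
$$\sum J_t=h^3s\Big(\int_0^2(y-y^2/2)\,dy+o_p(1)\Big)=\Big(\frac23+o_p(1)\Big)h^3s.$$
For each fixed $\delta>0$, whp all steps in $[\delta\tau,(2-\delta)\tau]$ belong to one component. That component carries all but an $O(\delta)$ fraction of the sum, which gives the first claim.

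In the second case the $J_t$ are conditionally binomial with vanishing means. As in [8], they converge jointly with $Z$ to the Poisson marks of Definition 3.3. Almost surely the marks lie in the interiors of excursions, and distinct excursions have distinct minimum levels. The grouping of marks into components therefore converges as well. Letting $T\to\infty$ in (6) gives the second claim, including the finiteness of $R_x$. ∎

### 4.3 NEAR THE THRESHOLD

**Lemma 4.5** *Uniformly in $d$, we have $(\frac3{40}-o(1))N\le t_d(N)\le(\frac16+o(1))N$, $|t_d(N+2)-t_d(N)|=O(1)$, and*
$$\Pr\{|\operatorname{tw}\Gamma(L_N)-t_d(N)|>\delta N\}\le2e^{-c\delta^2N}. \tag{7}$$

*Proof:* Changing a type or switching two pairs changes the treewidth by $O(1)$, so Azuma's inequality gives (7). Deleting two vertices of $L_{N+2}$ and pairing the loose half-edges at random gives $L_N$. This bounds the difference of the means.

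For the upper bound, order the vertices by applying Lemma 2.2 to the underlying simple graph. The expected number of parallel edges is $O(1)$. For each vertex $v$, form a bag from the at most four vertices of $\Gamma(L_N)$ belonging to $v$. Add the earlier half of every edge that joins a vertex before $v$ to $v$ or a later vertex. These bags form a path decomposition of the required expected width.

For the lower bound, note that $L_N$ is a minor of $\Gamma(L_N)$. Suppose $\operatorname{tw}L_N\le\lfloor3N/40\rfloor-1$, and take $(S,A,B)$ from Lemma 2.1. Start with $V_1=A\cup S$, and repeatedly remove any vertex of $S$ that has at least two edges leaving $V_1$. At the end, every edge leaving $V_1$ either starts in $S$ or joins $A$ to a removed vertex. Each vertex of $S$ accounts for at most one such edge. So $0.3N\le|V_1|\le0.7N$, and at most $3N/40$ edges leave $V_1$.

Counting pairings and applying Stirling's formula, the expected number of sets of size $xN$ with $3yN$ outgoing edges is $N^{O(1)}e^{Nf(x,y)}$, where
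$$f(x,y)=\tfrac32\operatorname{Ent}(x-y,\,y,\,y,\,1-x-y)-2\operatorname{Ent}(x,1-x).$$
Here $\operatorname{Ent}$ is Shannon entropy with natural logarithms. In our range, $f$ increases in $y\le1/40$ and is symmetric about $x=1/2$. For $z=1-2x\in[0,0.4]$,
$$\partial_xf(x,\tfrac1{40})=3\operatorname{artanh}(z/0.95)-4\operatorname{artanh}z\le3.9z-4z\le0,$$
where we used $v\le\operatorname{artanh}v\le v/(1-v^2)$. Hence $f\le f(0.3,\frac1{40})<1.208-1.221<0$, and whp no such set exists. ∎

*Proof of Theorem 4.2:* For part 1, Lemmas 4.4 and 4.3 give $2r=N+o_p(N)$ and $r/b=o_p(1)$. Condition on such values of $r$ and $b$.

Summing (3) over $i$ shows that the law of $K^+$ is at most $e^{o(r)}$ times that of $L_{2r}$. By Lemma 4.5, $\operatorname{tw}\Gamma(K^+)=t_d(N)+o_p(N)$. Summing (3) over $L$ gives
$$\Pr\{j\ge\delta r\mid r,b\}\le e^{o(r)}8^r(3r/b)^{\delta r}\to0.$$
Lemma 4.2 also gives $j_0=o_p(r)$. Lemma 4.1 now proves the formula for $w^*$, and Lemma 3.1(2) transfers it to $w$. The numerical bounds follow from Lemma 4.5, since $N\sim\frac43\varepsilon^3s$.

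For part 2, $r$ converges in distribution to $R_x$, and $b\to\infty$ in probability on the event $r>0$. For each fixed $r$, Lemma 4.2 shows that whp $j=j_0=0$ and that $K$ converges in distribution to $L_{2r}$. Lemma 4.1 gives the claim for $w^*$.

To pass to $G$, discard the scopes of $G^*$ that repeat a variable or duplicate an earlier scope. There are $O_p(1)$ of them. The remaining scopes form a uniform hypergraph with at most $m$ edges, whose largest component has $o_p(n)$ vertices [7, 9]. Each of $G^*$, $G'$ and $G$ is obtained from it by adding $O_p(1)$ cliques of size at most $d$ in asymptotically uniform positions. Whp each added clique has its vertices in distinct components, and so does not change the treewidth. ∎

### 4.4 FAR ABOVE THE THRESHOLD

For a partition $\pi$ of the scopes into at most three parts, let $X(\pi)$ count the variables that occur in at least two parts.

**Lemma 4.6** *Let $m\ge3$.*

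1. *Some $\pi$ with all parts of size at most $m/2$ has $X(\pi)\le w^*+1$.*
2. *Order the scopes arbitrarily. Let $\pi_i$ separate the first $i$ scopes from the rest, and let $\pi_i'$ separate the $i$th scope from the rest. Then $w^*\le\max\{d-1,\max_i(X(\pi_i)+X(\pi'_i))\}$.*

*Proof:* Attach to an optimal decomposition one leaf for each scope, with that scope as its bag. Duplicate bags until the tree has maximum degree three. Some node, not among these leaves, has at most $m/2$ of them in each branch. Its bag contains every variable that occurs in two branches. This proves part 1.

For part 2, take a path whose $i$th bag consists of the variables counted by $X(\pi_i)$ or $X(\pi_i')$. Attach the $i$th scope to this bag as a leaf. ∎

In the *Poisson model*, the scopes have independent $\operatorname{Poisson}(d)$ numbers of slots. The variables then behave independently. If the parts of $\pi$ have proportions $x_1,x_2,x_3$, the corresponding count $\tilde X(\pi)$ is $\operatorname{Bin}(n,g(\pi))$, where
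$$g(\pi)=1-e^{-\lambda}\big(e^{\lambda x_1}+e^{\lambda x_2}+e^{\lambda x_3}-2\big).$$
If $\frac12\ge x_1\ge x_2\ge x_3$, convexity gives
$$ng(\pi)\ge\Phi+ne^{-\lambda}(e^{\lambda x_3}-1)(e^{\lambda(1/2-x_3)}-1)\ge\Phi+\tfrac16n\lambda^2e^{-\lambda}x_3. \tag{8}$$
For any partition into two parts,
$$ng(\pi)=\Phi-2ne^{-\lambda/2}\big(\cosh(\lambda(x_1-\tfrac12))-1\big)\le\Phi. \tag{9}$$

Couple the two models by giving each scope an infinite list of slots and using an initial segment of it. The median of $\operatorname{Poisson}(d)$ is $d$. So with probability at least $2^{-m}$ all Poisson sizes are at most $d$, and with probability at least $2^{-m}$ all are at least $d$. Since $X(\pi)$ increases when slots are added, each of its tail probabilities is at most $2^m$ times that of $\tilde X(\pi)$. Lemma 4.6, (8) and the Chernoff bound yield, for $m\ge3$ and $0<\delta<1$,
$$\Pr\{w^*+1\le(1-\delta)\Phi\}\le6^me^{-\delta^2\Phi/2}. \tag{10}$$

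*Proof of Theorem 4.3(1):* Suppose first that $\lambda\to\infty$. The probability that some two disjoint sets of at least $\delta n$ variables have no edge between them is at most $4^n(1-\delta^2)^{m\lfloor d/2\rfloor}\to0$. Lemma 2.1 gives $w=n-o_p(n)$, and $\Phi\sim n$.

Now let $\lambda=O(1)$. If $m$ is bounded, then $d\to\infty$ and $\Phi\le\lambda^2n=o(d)$. Lemma 3.1 gives $w=d+o_p(d)$.

If $m\to\infty$, then $\Phi=\Theta(\lambda^2n)=\Theta(\mu m)$, and (10) gives the lower bound. For the upper bound, use (9) and $ng(\pi'_i)\le\lambda^2n/m=o(\Phi)$. The tail comparison shows that $X(\pi_i)\le(1+\delta)\Phi$ and $X(\pi'_i)\le\delta\Phi$ for all $i$, except with probability $m2^me^{-\Omega(\Phi)}\to0$. Apply Lemma 4.6, and then Lemma 3.1 with $Y=O_p(\mu)=o_p(\Phi)$. ∎

*Proof of Theorem 4.3(2):* Put $u=\sqrt{nm}=\Theta(n/\sqrt d)$. Constants in this proof may depend on $\lambda_0$. Each of $d,\mu,m,\sqrt n$ is $o(u)$. By Lemma 3.1 it suffices to treat $w^*$. One scope changes $w^*$ and $\Phi$ by $O(d)$, so we may assume that $m$ is even. Let $M$ be the minimum of $X(\pi)$ over bisections of the scopes, and let $\tilde M$ be the same minimum in the Poisson model.

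*Step 1: an increment bound.* Take $O(n)$ independent slots. Let $\pi$ and $\pi'$ each assign every slot to one of three parts or omit it. Suppose they disagree on at most $\gamma n$ slots, where $\gamma=O(1)$. Writing $\bar X=X-EX$, we claim that
$$\Pr\{|\bar X(\pi)-\bar X(\pi')|>t\}\le2e^{-ct^2/(\gamma n)}. \tag{11}$$

Expose the agreeing slots first. A variable contributes to $X(\pi)-X(\pi')$ only if it occurs in a disagreeing slot, which has probability at most $\gamma$. The martingale differences are thus at most $4\gamma$ for agreeing slots, and at most $4$ for the others. Azuma's inequality gives (11).

*Step 2: $w^*=M+o_p(u)$.* Let $\gamma=d^{-1/8}$, so that $u=o(\gamma^2n)$. Apply (11) with a union bound over at most $9^m$ pairs. Whp $|\bar X(\pi)|=O(u)$ for every partition $\pi$ of the scopes. Also whp, $|\bar X(\pi)-\bar X(\pi')|=O(\sqrt\gamma\,u)$ whenever $\pi$ and $\pi'$ differ on at most $\gamma m$ scopes. Direct calculation gives $EX(\pi)=ng(\pi)+O(1)$. In particular, whp $M=\Phi+O(u)$.

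Take $\pi$ from Lemma 4.6(1). If $x_3>\gamma$, then $X(\pi)>M$ by (8). Otherwise, distributing the third part between the other two gives a bisection, and (8) with the increment bound gives $X(\pi)\ge M-o(u)$.

Conversely, order the scopes so that one side of an optimal bisection comes first. If $|i/m-\frac12|>\gamma$, then $X(\pi_i)<M$ by (9). Otherwise (9) and the increment bound give $X(\pi_i)\le M+o(u)$. Since $X(\pi'_i)\le d$, Lemma 4.6(2) completes the step.

*Step 3: $M=\tilde M+o_p(u)$.* Let $d_i$ be the Poisson sizes. Whp $\sum|d_i-d|\le2m\sqrt d=O(u)$ and $\sum(d_i-d)=o(u)$. Condition on such sizes.

The two sides of any bisection have $\lambda n/2+a_1$ and $\lambda n/2+a_2$ slots, where $a_1,a_2=O(u)$ and $a_1+a_2=o(u)$. The conditional mean of $\tilde X$ is
$$n(1-e^{-\lambda/2-a_1/n})(1-e^{-\lambda/2-a_2/n})+O(1)=\Phi+O(|a_1+a_2|+u^2/n)=\Phi+o(u).$$
The two models disagree on $O(n/\sqrt d)$ slots. By (11) and a union bound, the centered counts differ by $o_p(u)$, uniformly over bisections.

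*Step 4: Gaussian comparison.* Identify bisections with balanced vectors $\sigma\in\{\pm1\}^m$. In the Poisson model, $\tilde X(\sigma)=\sum_v\chi_v(\sigma)$, where $\chi_v(\sigma)$ indicates that $v$ occurs on both sides. The processes $\chi_v$ are independent and identically distributed, with mean $\Phi/n$.

Two bisections with $\sigma\cdot\sigma'=qm$ divide the scopes into four cells, two of proportion $(1+q)/4$ and two of proportion $(1-q)/4$. Both indicators vanish exactly when all slots holding $v$ lie in one cell. Therefore
$$E(1-\chi_v(\sigma))(1-\chi_v(\sigma'))=e^{-\lambda}\big(2e^{\lambda(1+q)/4}+2e^{\lambda(1-q)/4}-3\big),$$
and hence
$$E(\chi_v(\sigma)-\chi_v(\sigma'))^2=2(\xi_\lambda(1)-\xi_\lambda(q)). \tag{12}$$

We now use Lindeberg's method, as in [16, 21]. For $0<\beta\le1$, the function $f(y)=\beta^{-1}\ln\sum_\sigma e^{\beta y_\sigma}$ is within $m/\beta$ of $\max_\sigma y_\sigma$. Replace the vectors $\Phi/n-\chi_v$, one at a time, by centered Gaussian vectors with the same covariance. The Taylor terms of order at most two cancel in expectation.

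The third derivative of $t\mapsto f(y+tz)$ is at most $8\beta^2\langle|z_\sigma|^3\rangle_{y+tz}$ in absolute value, where $\langle\cdot\rangle_y$ denotes the average with weights $e^{\beta y_\sigma}$. For $0\le t\le1$, Jensen's inequality gives
$$\langle|z_\sigma|^3\rangle_{y+tz}\le\langle|z_\sigma|^3e^{|z_\sigma|}\rangle_y\,\langle e^{|z_\sigma|}\rangle_y .$$
Here $z$ is independent of $y$, and its coordinates are either bounded by one or Gaussian with variance at most one. By Cauchy–Schwarz, the right side has expectation $O(1)$. The replacements thus change the expected maximum by $O(m/\beta+n\beta^2)$. This is $o(u)$ for $\beta=(m/n)^{1/3}$.

The expected maximum of a centered Gaussian process depends only on the variances of its increments. So (12) gives
$$\Phi-E\tilde M=\sqrt{n/m}\;E\max_{\sigma\text{ balanced}}H_m(\sigma)+o(u). \tag{13}$$

The law of $H_m$ is invariant under coordinate sign changes. A randomly chosen unconstrained maximizer is therefore uniform on the cube, and whp lies within Hamming distance $m^{2/3}$ of a balanced vector. Increments over that distance have variance $O(m^{2/3})$, so whp they are all $O(m^{5/6})$. By Gaussian concentration, removing the balance condition changes the expected maximum by $o(m)$.

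Replacing $\lambda$ by $\lambda_0$ also changes it by $o(m)$. Indeed, if the two processes are built from the same Gaussian coefficients, their difference has variance $o(m)$. Thus the right side of (13) is $(\mathsf P(\lambda_0)+o(1))u$.

Finally, changing one $\chi_v$ changes $\tilde M$ by at most one. Hence $\tilde M=E\tilde M+O_p(\sqrt n)$, and the theorem follows. ∎

### 4.5 ALL DENSITIES

*Proof of Theorem 4.1:* We always have $w\ge d-1$.

For part 1, if $\lambda^2n=O(1)$, then $Q=O_p(1)$ and Lemma 3.1 applies. Otherwise we may assume $\lambda^2n\to\infty$, so that $\Phi\to\infty$. Then $\Psi=O(1)$ forces $\mu\le1+o(1)$, $s\to\infty$ and $\varepsilon_+^3s=O(1)$. One scope changes $\mu$ by at most $2/s$. So for any sufficiently slowly growing $\ell(n)$, we can add scopes until $\varepsilon^3s\sim\ell$. Theorem 4.2 then gives $w\le d+\ell$ whp, which proves part 1.

For part 2, we first note that there are absolute constants $\varepsilon_0\in(0,1)$ and $\ell_0$ such that
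$$\Pr\{\varepsilon^3s/20\le w^*\le d+\varepsilon^3s\}\ge\tfrac12\quad\text{whenever }\varepsilon\le\varepsilon_0\text{ and }\varepsilon^3s\ge\ell_0. \tag{14}$$
Otherwise there would be a sequence of counterexamples with $\varepsilon\to0$ and $\varepsilon^3s\to\infty$, contradicting Theorem 4.2(1) as proved for $w^*$.

Suppose $\varepsilon\le\varepsilon_0$. If $\varepsilon\to0$, use Theorem 4.2. If $\varepsilon$ is bounded away from zero, combine (14) with $\operatorname{Var}w^*\le4s$. This gives $\varepsilon^3s/30\le w^*\le d+2\varepsilon^3s$ whp, and Lemma 3.1(2) transfers the bounds to $w$.

Suppose now that $\varepsilon>\varepsilon_0$, so that $\Psi$ and $\Phi$ are within an absolute constant factor of each other. If $\lambda\ge1$, then $w\le n\le7\Phi$. If $\lambda<1$, then Lemma 3.1 and (1) give $w\le d+2\lambda^2n\le d+14\Phi$ whp.

For the lower bound we may assume $m\ge3$, since otherwise $\Phi=o(d)$. By (1), $\Phi\le s\min(\mu,d-1)^2$. Let $C_0$ be a large absolute constant. If $\min(\mu,d-1)\le C_0$, then $s\ge\Phi/C_0^2\to\infty$. Discard scopes until $\varepsilon\sim\varepsilon_0/2$. The preceding case gives $w\ge cs\ge c\Phi/C_0^2$ whp.

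If $\min(\mu,d-1)>C_0$, keep only $m'=\min(m,\lfloor n/d\rfloor)$ scopes. By (1), the new value $\Phi'$ satisfies $\Phi'\ge\Phi/28$ and $\Phi'\ge C_0m'/14$. For $C_0$ large enough, (10) with $\delta=1/2$ gives $w+1\ge\Phi'/2$ whp. ∎

Dynamic programming over a domain $D$ uses tables with up to $|D|^{w+1}$ entries. Theorem 4.1 identifies the point at which these tables cease to have polynomial size.

**Corollary 4.1** *Fix $d$ and $|D|\ge2$, and write $m=\frac n{d(d-1)}+a_n\,n^{2/3}(\ln n)^{1/3}$. For an optimal tree decomposition of a random CSP, the largest full table whp has polynomial size if $a_n$ is bounded above, and superpolynomial size if $a_n\to\infty$. It whp has size $2^{\Theta(n)}$ if $\liminf m/n>\frac1{d(d-1)}$.*

## 5 TREEWIDTH OF TWO-LAYER BAYESIAN NETWORKS

Theorem 5.1 of [1] leaves the same gap for two-layer networks as for CSPs. Our results close it as well.

**Theorem 5.1** *The moral graph of a random two-layer Bayesian network has treewidth $\max(d,w)$, where $w$ satisfies Theorems 4.1, 4.2 and 4.3. In particular, for fixed $d$ the threshold for linear treewidth is $m/n=\frac1{d(d-1)}$.*

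*Proof:* The upper layer of the moral graph induces $G'$. Each lower node adds a clique of size $d+1$, glued along its parent set. The treewidth is therefore $\max(d,\operatorname{tw}G')$. ∎

## 6 CONCLUSIONS AND FUTURE WORK

The treewidth of a graph of random cliques has order $d+\Psi$ at every density. For fixed $d$, it is bounded in probability up to and throughout the critical window, and it then grows as the cube of the distance from the threshold. When the constraints are large and each variable occurs in $\lambda$ of them on average, the largest bag of an optimal decomposition holds a fraction $(1-e^{-\lambda/2})^2+o(1)$ of all variables.

We have not determined the leading constant when $\mu>1$ is fixed. Near the threshold, we have reduced that question to $t_d(N)/N$, which we only place asymptotically between $3/40$ and $1/6$. Any improvement of Lemma 2.2, such as that of Gaspers [22], lowers the upper constant in proportion. It would be interesting to know whether $t_d(N)/N$ is asymptotically independent of $d$, that is, whether replacing vertices by triangles changes the treewidth of a random cubic graph to first order.
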